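\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{Monotone first-order mean-field games on networks
with prescribed Wardrop travel times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mean-field game (MFG) on a network is calibrated if, in the stationary regime, both the cost and the duration of crossing an edge equal a prescribed function of the current.
First, we prove that a calibrated MFG coupled through the total density can be monotone for one population exactly when this travel time is nondecreasing, and for two populations exactly when it is constant.
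Next, we consider positive, $C^1$, strictly increasing, unbounded travel times with bounded elasticity. For these, we construct a calibrated MFG, coupled through the velocities, that has a convex potential for any number of populations.
Then, we show that this game has a Lagrangian equilibrium with bounded value functions on every finite network and for all bounded time-dependent entry currents. The congestion and the value functions of such equilibria are unique.
Finally, over periods of constant entry currents, the equilibrium approaches the Wardrop equilibrium at an algebraic rate. The rate is exponential if the populations share an entrance or an exit.
\end{abstract}

\section{Introduction}

The Wardrop model \cite{Wardrop} of traffic on a network has two main strengths. Its data, the travel times as functions of the current, can be measured. Further, its equilibria minimize a convex functional \cite{BMW}, whatever the number of origins and destinations. However, the model is stationary and says nothing about the motion inside an edge. Mean-field games (MFGs) \cite{LL,HMC} describe this motion, and their uniqueness and stability theory rests largely on the monotonicity condition of Lasry and Lions \cite{LL,Lions}.

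Al Saleh, Bakaryan, Gomes, and Ribeiro \cite{ABGR}, following \cite{GMS}, related stationary first-order MFGs on networks to Wardrop equilibria. They also posed the calibration problem of finding a MFG that reproduces given travel times. Their solution can produce non-monotone couplings even for affine data. They concluded that traffic may require non-monotone MFGs, and they raised the questions of a dynamic extension, multiple equilibria, and instability. This leads to the following problem.

\begin{problem}\label{prob}
Given a Wardrop model, find a monotone MFG whose stationary costs and crossing times both equal the given travel times. Decide whether the time-dependent game is well posed and whether its solutions approach the Wardrop equilibrium.
\end{problem}

Here, we solve Problem \ref{prob} for every finite network, any number of origins and destinations, and all travel times that satisfy Assumption \ref{A}. The main requirement in that assumption is a bound, of any size, on the elasticity $jc'(j)/c(j)$. Thus, the usual polynomial travel times with a positive free-flow term are covered.

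Time-dependent deterministic MFGs on networks were studied in \cite{AMMT} for nonlocal couplings. Existence for first-order MFGs with local couplings was recently obtained in \cite{GU} under monotonicity and power-growth hypotheses. In traffic theory, the corresponding questions are best understood for the point-queue model with one origin and one destination. There, convergence to a steady state and uniqueness were proved in \cite{CCO,OSV}; see \cite{GRV} for tolls and \cite{ZSN} for the failure of convergence under spillback. The stationary travel time of a point queue is constant below capacity, so that model does not reproduce general Wardrop data. We are not aware of an earlier calibrated game for which uniqueness holds with arbitrary time-dependent demand and several destinations.

We recall the Wardrop model in Section \ref{sec:W} and study a single edge in Section \ref{sec:edge}. Theorem \ref{thm:density} concerns Lagrangians that depend on the other agents through their total density, as in \cite{ABGR}. For one population, every positive, nondecreasing $C^1$ travel time has a monotone calibration. Hence, non-monotone MFGs are not needed for the travel-time problem of \cite{ABGR} with increasing data. For two populations, no nonconstant travel time has a monotone calibration of this type.

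The first main contribution removes this obstruction. We measure congestion by a moment of the velocities and use the Lagrangian
\[
L(v,w)=\frac1{r'}+\frac{f(w)}{r}|v|^r,\qquad w=\sum_i m_i|v_i|^r,\qquad \frac1r+\frac1{r'}=1.
\]
For $r>1$ close to $1$, the identity $f\big(jc(j)^{1-r}\big)=c(j)^r$ defines an increasing function $f$. The resulting game is calibrated and monotone for any number of populations (Theorem \ref{thm:cal}).

The second main contribution is the time-dependent theory of this game, which we formulate in Section \ref{sec:model}. In Section \ref{sec:uniq}, we prove a comparison estimate that is local in time (Theorem \ref{thm:comp}). It gives the uniqueness of the congestion and of the value functions, among equilibria with bounded values. In Section \ref{sec:convex}, we find a convex time-dependent version of Beckmann's functional (Theorem \ref{thm:var}) and prove existence for all bounded entry currents (Theorem \ref{thm:exist}). In Section \ref{sec:rec}, we prove convergence to the Wardrop equilibrium, with rates (Theorem \ref{thm:turnpike}).

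Several of our tools come from earlier work. Games coupled through the velocities are known as extended MFGs or MFGs of controls \cite{GV,CL}. Convex problems over measures on paths were used for stationary congestion in \cite{CJS} and for MFGs in \cite{BCS}. Other dynamic extensions of the variational approach to congestion appear in \cite{FLTW,CZ}. Evaluating a rough price along a path through averages is an idea of \cite{AF}, and the use of monotonicity for long-time behavior goes back to \cite{CLLP}.

Two restrictions should be kept in mind. As in \cite{ABGR}, calibration equates cost and travel time only in the stationary regime, so our game is not a minimal-time game (see Remark \ref{rem:mintime}). Also, we do not include switching costs. Such costs, finite capacities, and the optimal rate for general origins and destinations are natural subjects for further work.

\section{Wardrop equilibrium with several populations}\label{sec:W}

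The model has the following elements.
\begin{enumerate}
\item A finite, connected, undirected network $\Gamma$ with edges $e_1,\dots,e_n$, each identified with $[0,1]$.
\item Populations $i=1,\dots,N$. Each has an entrance vertex and a different exit vertex. Its \emph{routes} are the simple paths from the entrance to the exit. A route $R$ has $|R|\le n$ edges.
\item A travel time $c_k(j)$ in each edge $e_k$, where $j\geq0$ is the total current, summed over populations and directions.
\end{enumerate}
If all agents may use any of several free exits, as in \cite{ABGR}, we merge those exits into one vertex.

\begin{assumption}\label{A}
Each $c_k\in C^1([0,\infty))$ is positive, strictly increasing, and unbounded. There is $\beta>0$ such that $jc_k'(j)\le\beta c_k(j)$ for all $j$ and $k$.
\end{assumption}

\begin{example}
Assumption \ref{A} holds for nonconstant polynomials with nonnegative coefficients and a positive constant term; $\beta$ is the degree. Moreover, any positive, strictly increasing $C^1$ function on a compact range of currents $[0,\bar\jmath]$ has an extension that satisfies it.
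\end{example}

\begin{definition}\label{def:W}
Let $\iota^*_1,\dots,\iota_N^*>0$ be constant entry currents. Split each $\iota_i^*$ among the routes of population $i$, and let $j_k^*$ be the resulting total current in $e_k$. Set
\[
z_k=c_k(j_k^*),\qquad Z(R)=\sum_{e_k\in R}z_k,
\]
and let $\lambda_i$ be the minimum of $Z$ over the routes of population $i$. The splitting is a \emph{Wardrop equilibrium} if each population $i$ uses only routes with $Z(R)=\lambda_i$.
\end{definition}

Wardrop equilibria are the minimizers of $\sum_k\int_0^{j_k}c_k$. Hence, they exist, and $j_k^*$ and $\lambda_i$ are unique \cite{BMW}.

\section{Monotone calibration in a single edge}\label{sec:edge}

\subsection{Monotonicity and calibration}

At a point $x$ of an edge, a \emph{state} is a list of densities $m_i\ge0$ and velocities $v_i\in\R$, one pair for each population. All agents have the same Lagrangian, $L(x,v,w)$, which is $C^1$ in $(v,w)$ and strictly convex in $v$. The last argument is the \emph{load}
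\[
w=\sum_i m_i\chi(v_i),
\]
where $\chi\ge0$ is part of the model. If $\chi=1$, we say that $L$ is \emph{density-coupled}. We set
\[
p_i=D_vL(x,v_i,w),\qquad s_i=L(x,v_i,w)-v_ip_i.
\]
In terms of the value function $u^i$ of population $i$, these quantities are $p_i=-u^i_x$ and $s_i=-u^i_t$.

\begin{definition}
The Lagrangian is \emph{monotone for $N$ populations} if, for each $x$ and any two states,
\begin{equation}\label{mono}
\mathcal M:=\sum_{i=1}^N(s_i-\tilde s_i)(m_i-\tilde m_i)+(p_i-\tilde p_i)(m_iv_i-\tilde m_i\tilde v_i)\ge0.
\end{equation}
\end{definition}

The quantity $\mathcal M$ is the integrand in the Lasry--Lions uniqueness argument. For $N=1$ and $\chi=1$, \eqref{mono} is the integrated form of Lions' matrix condition, which is the one used in \cite{ABGR}. Rearranging the sum gives
\begin{equation}\label{mono2}
\mathcal M=\sum_i m_i\big[L(x,v_i,w)-\tilde s_i-\tilde p_iv_i\big]
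+\sum_i\tilde m_i\big[L(x,\tilde v_i,\tilde w)-s_i-p_i\tilde v_i\big].
\end{equation}

In a stationary regime, agents minimize their cost per unit of length. Accordingly, a state is \emph{stationary with currents $j_i$} if $m_iv_i=j_i$ for all $i$ and the following holds. If $j_i=0$, then $m_i=0$. Otherwise, $v_i$ minimizes $L(x,v,w)/|v|$ among the velocities with the sign of $j_i$. In the latter case, $s_i=0$.

\begin{definition}
The Lagrangian is \emph{calibrated} to a travel time $c$ if, for any currents $j_i$, there is a measurable family of stationary states, $x\in[0,1]$, and every such family satisfies
\[
\int_0^1\frac{L(x,v_i,w)}{|v_i|}\,dx=\int_0^1\frac{dx}{|v_i|}=c\Big(\sum_l|j_l|\Big)
\qquad\text{whenever } j_i\neq0.
\]
\end{definition}

For one population, this is the travel-time calibration problem in \cite[Section 8]{ABGR}.

\subsection{Coupling through the density}

\begin{theorem}\label{thm:density}
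Let $c\in C^1([0,\infty))$ be positive.
\begin{enumerate}
\item There is a density-coupled Lagrangian that is calibrated to $c$ and monotone for one population if and only if $c$ is nondecreasing. In that case, we can take
\begin{equation}\label{quad}
L(v,m)=\frac{1+z(m)^2v^2}{2},\qquad\text{where}\quad z\big(qc(q)\big)=c(q),\quad q\ge0.
\end{equation}
\item There is a density-coupled Lagrangian that is calibrated to $c$ and monotone for two populations if and only if $c$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider two stationary states of one population with currents $j,\tilde\jmath>0$. Then $s=\tilde s=0$, and \eqref{mono} reads $(p-\tilde p)(j-\tilde\jmath)\ge0$. Because $p=L/v$, integration in $x$ shows that $c$ is nondecreasing. This implication is also in \cite[Section 7]{ABGR}.

Conversely, let $c$ be nondecreasing. Then $q\mapsto m=qc(q)$ is a diffeomorphism of $[0,\infty)$, so \eqref{quad} is well defined. The ratio $L/|v|$ is least exactly at $|v|=1/z$, where $L=1$. Thus, the total stationary current is $m/z=q$, and the cost and the crossing time equal $c(q)$. To check monotonicity, write $\kappa=zv$. Then $s=(1-\kappa^2)/2$, $p=\kappa z$, and $mv=\kappa q$. Using $m=qz$, we get
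\[
\mathcal M=\frac{m+\tilde m}{2}(\kappa-\tilde\kappa)^2+\kappa\tilde\kappa\,(q-\tilde q)(z-\tilde z).
\]
We have $0\le(q-\tilde q)(z-\tilde z)\le m+\tilde m$. Therefore, $\mathcal M\ge0$ for either sign of $\kappa\tilde\kappa$.

Now, suppose that $L$ is calibrated and monotone for two populations. Fix $x$. Take two states with the same velocities $(v,\hat v)$ and with densities $(m,0)$ and $(0,\tilde m)$. By \eqref{mono2},
\[
m\big[L(v,m)-L(v,\tilde m)\big]+\tilde m\big[L(\hat v,\tilde m)-L(\hat v,m)\big]\ge0.
\]
The left-hand side vanishes at $\tilde m=m>0$, so its derivative in $\tilde m$ vanishes there. Hence, $D_mL(v,m)=D_mL(\hat v,m)$; that is, $L=\mathcal L(v)+g(m)$. The choice $v=\hat v$ shows that $g$ is nondecreasing.

In a stationary state, $v\mathcal L'(v)-\mathcal L(v)=g(m)$. The left-hand side is strictly increasing for $v>0$. Let $0<j<\tilde\jmath$. If $v>\tilde v$, then $m=j/v<\tilde\jmath/\tilde v=\tilde m$, which forces $v\le\tilde v$. Thus, $v\le\tilde v$ at every $x$, and the crossing time $c$ is nonincreasing. By the first part, $c$ is constant. Finally, if $c$ is constant, \eqref{quad} does not depend on $m$, and \eqref{mono2} is nonnegative by convexity.
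\end{proof}

\begin{remark}\label{rem:mintime}
With $V=1/z$, the Hamiltonian of \eqref{quad} is $(V(m)^2p^2-1)/2$. Its zero level is the eikonal equation of Hughes' model \cite{Hughes}; related Hamiltonians appear in \cite{BDMW}. The minimal-time Hamiltonian, $V(m)|p|-1$, has the same zero level. However, it has $D^2_{pp}H=0$ for $p\ne0$. Lions' condition then forces $D^2_{pm}H=0$, so it fails unless $V$ is constant.
\end{remark}

\subsection{Coupling through the velocities}

For the rest of the paper, Assumption \ref{A} holds, and we fix
\[
1<r<1+\frac1\beta,\qquad r'=\frac r{r-1}.
\]

\begin{theorem}\label{thm:cal}
The identity
\begin{equation}\label{f}
f_k\big(jc_k(j)^{1-r}\big)=c_k(j)^r,\qquad j\ge0,
\end{equation}
defines a positive, strictly increasing, unbounded function $f_k\in C^1([0,\infty))$. There is $\nu\ge1$ such that $wf_k'(w)\le\nu f_k(w)$. Moreover, the Lagrangian
\begin{equation}\label{L}
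L_k(v,w)=\frac1{r'}+\frac{f_k(w)}r|v|^r,\qquad w=\sum_im_i|v_i|^r,
\end{equation}
is calibrated to $c_k$ and monotone for any number of populations.
\end{theorem}

\begin{proof}
We omit $k$. The elasticity of $j\mapsto jc(j)^{1-r}$ is at least $\theta=1-(r-1)\beta>0$, and its derivative at $0$ is positive. Hence, this map is a diffeomorphism of $[0,\infty)$. The stated properties of $f$ follow, with $\nu=\max\{1,r\beta/\theta\}$.

By Young's inequality, $L(v,w)\ge f(w)^{1/r}|v|$. Equality holds exactly when $|v|=f(w)^{-1/r}$, and then $L=1$. Thus, in a stationary state, all populations present move at this speed, and the total current is $j=wf(w)^{1/r'}$. This expression is strictly increasing in $w$. By \eqref{f}, the only solution is $w=jc(j)^{1-r}$. The cost and the crossing time are therefore $f(w)^{1/r}=c(j)$.

By convexity, $\tilde s_i+\tilde p_iv_i\le L(v_i,\tilde w)$ and $s_i+p_i\tilde v_i\le L(\tilde v_i,w)$. Accordingly, \eqref{mono2} gives
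\[
\mathcal M\ge\frac1r\big(f(w)-f(\tilde w)\big)(w-\tilde w)\ge0.\qedhere
\]
\end{proof}

\begin{example}
For $c(j)=1+j$, the method of \cite{ABGR} can give a decreasing coupling. In contrast, \eqref{quad}, and \eqref{L} with $r=3/2$, give monotone games with
\[
z(m)=\frac{1+\sqrt{1+4m}}2,\qquad f(w)=\Big(\frac{w+\sqrt{w^2+4}}2\Big)^3.
\]
\end{example}

\begin{remark}
The power law and the elasticity bound are forced within a natural class. Suppose that $L=a+f(w)\chi(v)$, with $0<a<1$ and $f$ nondecreasing, is calibrated to a strictly increasing $C^1$ function $c$. In stationary states, $L=vD_vL=1$. Hence, $v\chi'/\chi=1/(1-a)=:r$ on the range of stationary speeds, and \eqref{f} holds up to constant factors. Consequently, $jc(j)^{1-r}$ is increasing, which means that $jc'\le c/(r-1)$.
\end{remark}

We record three elementary inequalities. For $w,\tilde w\ge0$, write
\[
\xi=f_k(w),\quad\tilde\xi=f_k(\tilde w),\quad
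G=(\xi-\tilde\xi)(w-\tilde w),\quad\Pi=(\xi+\tilde\xi)(w+\tilde w).
\]
Then
\begin{gather}
\xi\tilde w+\tilde\xi w\le\xi w+\tilde\xi\tilde w,\label{el1}\\
(\xi-\tilde\xi)^2(w+\tilde w)\le2\nu(\xi+\tilde\xi)G,\label{el2}\\
|\xi-\tilde\xi|(w+\tilde w)\le\min\big\{\Pi,\sqrt{2\nu G\Pi}\big\}.\label{el3}
\end{gather}
The first states that $G\ge0$. For the second, let $w>\tilde w$. The elasticity bound gives $\tilde\xi/\xi\ge(\tilde w/w)^\nu\ge1-\nu(w-\tilde w)/w$. Thus, $(\xi-\tilde\xi)w\le\nu\xi(w-\tilde w)$, which implies \eqref{el2}. The third follows from the second.

\section{Time-dependent mean-field game on a network}\label{sec:model}

The Hamiltonian of \eqref{L} is $H_k(p,w)=\big(f_k(w)^{1-r'}|p|^{r'}-1\big)/r'$. Formally, in the edge $e_k$, the game is
\[
\begin{cases}
-u^i_t+H_k(u^i_x,w)=0,\qquad v_i=-D_pH_k(u^i_x,w),\\
(m_i)_t+(m_iv_i)_x=0,\qquad w=\sum_im_i|v_i|^r.
\end{cases}
\]
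We work with its Lagrangian formulation, which contains the optimality and balance conditions at the vertices. We write $f(w)$ for the function that equals $f_k(w)$ in $e_k$, and $\iint$ for integration over $\R\times\Gamma$.

\subsection{The data and the variables}

\begin{enumerate}
\item \textbf{Entry currents.} Population $i$ enters at a measurable rate $\iota_i(t)\ge0$, $t\in\R$. We fix $M>0$ and always assume that $\sum_i\iota_i\le M$. An initially empty network corresponds to $\iota=0$ for $t<0$.

\item \textbf{Trips.} A trip $\gamma$ consists of a population $i$, one of its routes $R$, times $t_0<t_1$, and a nondecreasing function $y\in W^{1,r}_{\rm loc}(\R)$ with $y=0$ before $t_0$ and $y=|R|$ after $t_1$. The position $\gamma(t)$ is the point at distance $y(t)$ along $R$. Agents may wait. We do not include returns to a point already visited, since waiting there is never more expensive. Trips converge when $i$ and $R$ are eventually constant, $t_0$ and $t_1$ converge, and $y$ converges uniformly.

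\item \textbf{Plans.} We consider Borel measures on trips that are finite when $t_0$ is restricted to a bounded set. A plan for $\iota$ is such a measure, $Q$, whose marginal in $(i,t_0)$ is $\iota_i(t_0)\,dt_0$.

\item \textbf{Loads.} The load of a measure $Q$ on trips is the measure $w_Q$ on $\R\times\Gamma$ given by
\[
\iint\varphi\,dw_Q=\int\!\!\int_{t_0}^{t_1}\varphi(t,\gamma(t))\,\dot y(t)^r\,dt\,dQ(\gamma).
\]
Let $\mathcal W$ be the set of functions $w\ge0$ with $wf(w)\in L^1_{\rm loc}(\R\times\Gamma)$. We write $w_Q\in\mathcal W$ if $w_Q$ has a density in $\mathcal W$.
\end{enumerate}

\subsection{The costs}

Fix $w\in\mathcal W$, and define the \emph{price} $\xi=f(w)$. For every $K>0$,
\begin{equation}\label{trunc}
\xi\le\max_kf_k(K)+\frac{\xi w}{K},\qquad w\le K+\frac{\xi w}{\min_kf_k(K)}.
\end{equation}
In particular, $\xi$ is locally integrable. The action of a trip is
\[
A_\xi(\gamma)=\frac{t_1-t_0}{r'}+\frac1r\int_{t_0}^{t_1}\xi(t,\gamma(t))\,\dot y^r\,dt.
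\]
Because $\xi$ is defined only almost everywhere, we use time averages to assign a cost to every trip. We set
\[
\xi_h(t,x)=\frac1h\int_0^h\xi(t+\sigma,x)\,d\sigma,\qquad
J(\gamma)=\liminf_{l\to\infty}A_{\xi_{1/l}}(\gamma).
\]
Changing $\xi$ on a null set changes $\xi_h$ only for $x$ in a null subset of $\Gamma$. Further, $\dot y=0$ at almost every time that a trip spends in that subset. Thus, $J$ does not depend on the representative of $\xi$. If $\xi$ is locally bounded and continuous in time, then $J=A_\xi$.

The \emph{value function} $U_i(t)$ is the infimum of $J$ over all trips of population $i$ with $t_0=t$.

\begin{lemma}\label{lem:action}
Let $P$ be a measure on trips with $w_P\in\mathcal W$. Then $J=A_\xi<\infty$ for $P$-almost every trip. In particular,
\[
\int J\,dP=\frac1{r'}\int(t_1-t_0)\,dP+\frac1r\iint\xi w_P.
\]
\end{lemma}

\begin{proof}
It suffices to consider the trips contained in a bounded time interval. Thus, we may assume that $P$ is finite and $w_P$ has compact support. We have $\xi_{1/l}\to\xi$ almost everywhere, and $w_P$ is absolutely continuous. Hence, Fatou's lemma gives $J\ge A_\xi$ for $P$-almost every trip.

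Averaging \eqref{el1} in time, we get $\xi_hw_P\le(\xi w)_h+w_Pf(w_P)$. The right-hand side converges in $L^1_{\rm loc}$ as $h\to0$. By generalized dominated convergence, $\iint\xi_{1/l}w_P\to\iint\xi w_P<\infty$. A second application of Fatou's lemma gives $\int J\,dP\le\int A_\xi\,dP<\infty$, and the result follows.
\end{proof}

\begin{lemma}\label{lem:value}
For all $i$, $t\in\R$, and $h>0$,
\begin{gather}
U_i(t)\le U_i(t+h)+\frac h{r'},\label{wait}\\
U_i(t)\le\frac{h+n}{r'}+\frac1{rh}\int_t^{t+h+n}\!\!\int_\Gamma\xi.\label{upper}
\end{gather}
Moreover, for every $\varepsilon>0$, there is a probability measure $P$ on trips of population $i$ with $t_0=t$ such that $w_P$ is bounded with compact support and $\int J\,dP\le U_i(t)+\varepsilon$.
\end{lemma}

\begin{proof}
Waiting at the entrance gives \eqref{wait}.

Consider a trip $\gamma$ with $\dot y\le\bar v$. Let $P_{\gamma,h}$ be the law of the trip that waits for a time uniformly distributed in $[0,h]$ and then repeats the motion of $\gamma$. The route is simple and $y$ is monotone. Therefore, the change of variables $x=y(t)$ shows that the load of $P_{\gamma,h}$ is at most $\bar v^{r-1}/h$. It vanishes outside $[t_0,t_1+h]$. By Lemma \ref{lem:action}, the choice of unit speed gives \eqref{upper}. For any $\gamma$ of bounded speed, the same lemma gives
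\begin{equation}\label{mix}
\int J\,dP_{\gamma,h}=A_{\xi_h}(\gamma)+\frac h{2r'}.
\end{equation}

For the last claim, choose a trip $\gamma$ and $h<\varepsilon/2$ such that $A_{\xi_h}(\gamma)<U_i(t)+\varepsilon/2$. For small $a>0$, define a slower trip $\gamma^a$ by $y^a(\tau+ay(\tau))=y(\tau)$. Its speed is at most $1/a$, and its duration exceeds that of $\gamma$ by $a|R|$. Let $h'=h-a|R|$. Because
\[
\xi_{h'}(\tau+ay(\tau),x)\le\frac h{h'}\,\xi_h(\tau,x),
\]
a change of the time variable yields $A_{\xi_{h'}}(\gamma^a)\le(h/h')A_{\xi_h}(\gamma)+a|R|/r'$. By \eqref{mix}, $P=P_{\gamma^a,h'}$ has the required properties if $a$ is small.
\end{proof}

By \eqref{wait}, $U_i(t)+t/r'$ is nondecreasing. Hence, $U_i$ is continuous outside a countable set.

\subsection{The equilibrium}

\begin{definition}
A plan $Q$ is an \emph{equilibrium} if $w_Q\in\mathcal W$, the value functions determined by $w=w_Q$ are bounded, and
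\[
J(\gamma)=U_i(t_0)\qquad\text{for $Q$-almost every trip.}
\]
\end{definition}

Thus, almost no agent can lower its cost by any change of route or speed. In what follows, $C$ denotes constants that depend only on the network, the populations, the travel times, $r$, and $M$.

\begin{proposition}\label{prop:bound}
Every equilibrium satisfies $U_i\le C$ and
\begin{equation}\label{local}
\int_t^{t+1}\!\!\int_\Gamma\xi w\le C\qquad\text{for all }t.
\end{equation}
Moreover, for $Q$-almost every trip,
\begin{equation}\label{trip}
t_1-t_0+\int_{t_0}^{t_1}(1+\xi)\,\dot y^r\,dt\le C.
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar U=\sup_{i,t}U_i(t)$. By Lemma \ref{lem:action}, almost every trip lasts at most $r'\bar U$ and has $\int\xi\dot y^r\,dt\le r\bar U$. Counting the trips that meet a time interval $I$, we get
\begin{equation}\label{count}
\int_I\int_\Gamma\xi w\le M\big(|I|+r'\bar U\big)\,r\bar U.
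\end{equation}
Suppose that $\bar U\ge n$. We use \eqref{upper} with $h=\bar U$, followed by \eqref{trunc} and \eqref{count}. This gives
\[
\bar U\le\frac{\bar U+n}{r'}+\frac{2n}r\max_kf_k(K)+\frac{M(2+r')}{K}\,\bar U.
\]
For $K=2rM(2+r')$, we conclude that $\bar U\le C$. The other bounds follow from \eqref{count} and $\xi\ge\min_kf_k(0)>0$.
\end{proof}

\section{Uniqueness and stability}\label{sec:uniq}

Let $Q$ and $\tilde Q$ be equilibria for $\iota$ and $\tilde\iota$. We define $G$ and $\Pi$ from their loads as in Section \ref{sec:edge}. We also introduce the \emph{regret} of a trip at the prices of $\tilde Q$,
\[
E(\gamma)=\tilde J(\gamma)-\tilde U_i(t_0)\ge0.
\]
By \eqref{el1} and \eqref{local}, the integral of $\Pi$ over a unit time interval is at most $C$. We begin with a weighted form of the Lasry--Lions inequality.

\begin{lemma}\label{lem:weight}
Let $\eta_i:\R\to[0,1]$ be continuous and decay at least exponentially. Set $\eta(\gamma)=\eta_i(t_0)$. Then
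\begin{equation}\label{weight}
\int\eta E\,dQ+\frac1r\int\eta(\gamma)\int_{t_0}^{t_1}(\xi-\tilde\xi)\,\dot y^r\,dt\;d(Q-\tilde Q)
\le C\sum_i\int\eta_i\,|\iota_i-\tilde\iota_i|\,dt.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:action}, \eqref{trip}, and the bound on $\Pi$, the integral of $J+\tilde J$ against $Q+\tilde Q$, over a unit interval of departure times, is at most $C$. Thus, all terms converge absolutely. By the definition of equilibrium,
\begin{align*}
\int\eta J\,d(Q-\tilde Q)&\le\sum_i\int\eta_iU_i(\iota_i-\tilde\iota_i)\,dt,\\
\int\eta\tilde J\,d(Q-\tilde Q)&=\int\eta E\,dQ+\sum_i\int\eta_i\tilde U_i(\iota_i-\tilde\iota_i)\,dt.
\end{align*}
We subtract these relations and use Lemma \ref{lem:action} and Proposition \ref{prop:bound}.
\end{proof}

The next theorem shows that the equilibrium at a given time depends only weakly on the entry currents at distant times.

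\begin{theorem}\label{thm:comp}
Let $\ell\ge1$, $b-a\ge2\ell$, and $I=[a+\ell,b-\ell]$. Then
\[
\int_I\int_\Gamma(\xi-\tilde\xi)(w-\tilde w)+\int_{\{t_0\in I\}}E\,dQ
\le\frac C\ell+C\sum_i\int_a^b|\iota_i-\tilde\iota_i|\,dt.
\]
\end{theorem}

\begin{proof}
Let $\zeta(t)=\min\{1,\operatorname{dist}(t,\R\setminus[a,b])/\ell\}$, and take $\eta_i=\zeta^2$ in \eqref{weight}. By \eqref{trip}, along almost every trip of $Q+\tilde Q$,
\[
|\zeta(t_0)^2-\zeta(t)^2|\le C\Big(\frac{\zeta(t)}\ell+\frac1{\ell^2}\Big)\mathbf 1_B(t).
\]
Here, $B$ is a neighborhood of $[a,a+\ell]\cup[b-\ell,b]$ of bounded width, so $\int_B\int_\Gamma\Pi\le C\ell$.

If we replace $\eta(\gamma)$ by $\zeta(t)^2$ inside the time integral in \eqref{weight}, the second term becomes $\frac1r\iint\zeta^2G$. By \eqref{el3} and Young's inequality, the error is at most
\[
C\int_B\int_\Gamma\Big(\frac\zeta\ell\sqrt{G\Pi}+\frac\Pi{\ell^2}\Big)
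\le\frac1{2r}\iint\zeta^2G+\frac C\ell.
\]
We absorb the first term on the right and use $\zeta=1$ on $I$.
\end{proof}

\begin{corollary}\label{cor:uniq}
All equilibria for the same entry currents have the same load, trip costs, and value functions. If the entry currents are periodic in time, so are the load and the value functions.
\end{corollary}

\begin{proof}
Take $[a,b]=[-2\ell,2\ell]$ and let $\ell\to\infty$. Then $G=0$, and $w=\tilde w$ because $f$ is strictly increasing. The load determines $J$ and $U_i$. For the last claim, compare an equilibrium with its translate by one period.
\end{proof}

The plan itself need not be unique, just as route flows need not be unique in the Wardrop model.

\section{Reformulation as a convex problem and existence}\label{sec:convex}

Let $F_k(w)=\int_0^wf_k$. For a plan $Q$, define
\[
\mathcal B(Q)=\frac1{r'}\int(t_1-t_0)\,dQ+\frac1r\iint F(w_Q),
\]
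with $\mathcal B(Q)=+\infty$ if $w_Q$ has no density. This functional is convex because $w_Q$ is linear in $Q$. The elasticity bound gives $wf(w)\le(1+\nu)F(w)$. Hence, $w_Qf(w_Q)$ is integrable whenever $\mathcal B(Q)<\infty$.

\begin{remark}
In a stationary edge with current $j$, the density is $jc(j)$ and the load is $jc(j)^{1-r}$. Differentiation in $j$ shows that
\[
\frac{jc(j)}{r'}+\frac1rF\big(jc(j)^{1-r}\big)=\int_0^jc.
\]
Thus, per unit of time, $\mathcal B$ reduces to Beckmann's functional.
\end{remark}

We use two standard facts. First, the trips with $|t_0|+(t_1-t_0)+\int\dot y^r\,dt\le K$ form a compact set. Second, for continuous, compactly supported $\varphi\ge0$, the map $\gamma\mapsto\int\varphi(t,\gamma(t))\dot y^r\,dt$ is lower semicontinuous. Consequently,
\begin{equation}\label{lsc}
Q_l\to Q\text{ narrowly and } w_{Q_l}\rightharpoonup\bar w\text{ in }L^1_{\rm loc}
\quad\Longrightarrow\quad w_Q\le\bar w.
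\end{equation}

\begin{theorem}\label{thm:var}
Suppose that $\iota$ has compact support. Then $\mathcal B$ attains its minimum among the plans for $\iota$, and its minimizers are exactly the equilibria.
\end{theorem}

\begin{proof}
Sending each population along one route at unit speed gives a plan with $\mathcal B<\infty$. Because $F(w)\ge f(0)w$, a minimizing sequence is tight. Because $F$ is superlinear, its loads are weakly compact in $L^1_{\rm loc}$. Since $F$ is convex and increasing, \eqref{lsc} shows that any limit plan is a minimizer.

Let $Q$ and $Q'$ be plans with finite $\mathcal B$, and let $J$ and $U_i$ be determined by $Q$. By monotone convergence of the difference quotients and Lemma \ref{lem:action},
\begin{equation}\label{deriv}
\frac d{d\varepsilon}\mathcal B\big((1-\varepsilon)Q+\varepsilon Q'\big)\Big|_{\varepsilon=0^+}=\int J\,dQ'-\int J\,dQ.
\end{equation}
Both integrals are finite by \eqref{el1}.

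If $Q$ is an equilibrium, then $\mathcal B(Q)<\infty$ by Proposition \ref{prop:bound}. Moreover, \eqref{deriv} is nonnegative. By convexity, $Q$ is a minimizer.

Conversely, let $Q$ be a minimizer. Its value functions are bounded by \eqref{upper} and \eqref{trunc}. For $\varepsilon>0$, let $[t]_\varepsilon$ be the first multiple of $\varepsilon$ that is at least $t$. We define $Q'$ as follows. An agent entering at time $t$ waits until $[t]_\varepsilon$ and then uses the measure that Lemma \ref{lem:value} provides for that time. Only finitely many such measures are needed. Hence, $w_{Q'}$ is bounded with compact support, and $\mathcal B(Q')<\infty$. By \eqref{deriv},
\[
\int J\,dQ\le\int J\,dQ'\le\sum_i\int\big(U_i([t]_\varepsilon)+2\varepsilon\big)\iota_i(t)\,dt.
\]
As $\varepsilon\to0$, the right-hand side converges to $\sum_i\int U_i\iota_i\,dt$. Because $J\ge U_i(t_0)$ for every trip, equality holds $Q$-almost everywhere.
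\end{proof}

\begin{theorem}\label{thm:exist}
Under Assumption \ref{A}, there is an equilibrium for any bounded entry currents on $\R$. Its load and value functions are unique.
\end{theorem}

\begin{proof}
Uniqueness is Corollary \ref{cor:uniq}. Let $Q_l$ be an equilibrium for $\iota\mathbf 1_{[-l,l]}$, with load $w^l$, price $\xi^l$, cost $J^l$, and value functions $U_i^l$. By Theorem \ref{thm:comp},
\[
(\xi^l-\xi^{l'})(w^l-w^{l'})\to0\quad\text{in }L^1_{\rm loc}\text{ as }l,l'\to\infty.
\]
By \eqref{local} and \eqref{trunc}, $w^l$ and $\xi^l$ are locally uniformly integrable. Since $f$ is strictly increasing, $w^l$ is locally Cauchy in measure. Thus, $w^l\to w$ and $\xi^l\to\xi=f(w)$ in $L^1_{\rm loc}$, and $w$ satisfies \eqref{local}.

Let $J$ and $U_i$ be determined by $w$. The functions $U_i$ are bounded by \eqref{upper}. For the measure $P$ in Lemma \ref{lem:value}, Lemma \ref{lem:action} gives $U_i^l(t)\le\int J^l\,dP\to\int J\,dP$. Therefore,
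\begin{equation}\label{limsup}
\limsup_{l\to\infty}U_i^l(t)\le U_i(t).
\end{equation}

By \eqref{trip}, there are a subsequence and a plan $Q$ for $\iota$ such that $\eta Q_l\to\eta Q$ narrowly for every continuous, compactly supported $\eta=\eta(t_0)\in[0,1]$. Fix such an $\eta$. The loads of $\eta Q_l$ are bounded by $w^l$ and have a common compact support. Along a further subsequence, they converge weakly in $L^1$ to a function $w^\eta$. By \eqref{lsc}, $w_{\eta Q}\le w^\eta\le w$. Truncating $\xi^l$ at a level $K$ and then letting $K\to\infty$, we get
\[
\iint\xi w^\eta\le\liminf_{l\to\infty}\iint\xi^lw_{\eta Q_l}.
\]
Hence, by Lemma \ref{lem:action} and \eqref{limsup},
\begin{align*}
\sum_i\int\eta U_i\iota_i\,dt\le\int\eta J\,dQ
&\le\frac1{r'}\int\eta\,(t_1-t_0)\,dQ+\frac1r\iint\xi w^\eta\\
&\le\liminf_{l\to\infty}\int\eta J^l\,dQ_l\le\sum_i\int\eta U_i\iota_i\,dt.
\end{align*}
All these inequalities are equalities. The first gives $J=U_i(t_0)$ for $Q$-almost every trip. The second gives $w_{\eta Q}=w^\eta$, because $\xi>0$. Finally, we take $\eta=1$ on large intervals. Since the durations are bounded, we obtain $w_Q=w$. Thus, $Q$ is an equilibrium.
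\end{proof}

\section{Recovering the Wardrop equilibrium from the MFG}\label{sec:rec}

\subsection{Constant entry currents}

Fix a Wardrop equilibrium as in Definition \ref{def:W}, with $\sum_i\iota_i^*\le M$. From now on, constants may also depend on $\iota^*$. Let $Q^*$ be the plan in which agents enter at all times, split among the routes as in that equilibrium, and cross $e_k$ at speed $1/z_k$. By \eqref{f}, its load and price in $e_k$ are
\[
w^*=j_k^*z_k^{1-r},\qquad\xi^*=z_k^r.
\]
For any trip, let $\kappa(t)=z_k\dot y(t)$ while $\gamma(t)\in e_k$. Then $\int\kappa\,dt=Z(R)$, and the cost $J^*$ at the price $\xi^*$ satisfies
\begin{equation}\label{E}
E(\gamma):=J^*(\gamma)-\lambda_i=Z(R)-\lambda_i+\int_{t_0}^{t_1}\psi(\kappa)\,dt,
\qquad\psi(\kappa)=\frac1{r'}+\frac{\kappa^r}r-\kappa.
\end{equation}
The function $\psi$ is nonnegative and vanishes only at $\kappa=1$.

\begin{proposition}
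The plan $Q^*$ is an equilibrium, with $U_i^*=\lambda_i$. In every equilibrium for the constant entry currents $\iota^*$, almost every agent follows a route with $Z(R)=\lambda_i$ at speed $1/z_k$ in $e_k$. Moreover, the total current in $e_k$ is $j_k^*$.
\end{proposition}

\begin{proof}
By \eqref{E}, $J^*\ge\lambda_i$, with equality exactly for the trips described. This proves the first claim. By Corollary \ref{cor:uniq}, any other equilibrium has load $w^*$ and cost $J^*$. Hence, it uses only these trips, and its total current is $z_k^{r-1}w^*=j_k^*$.
\end{proof}

In particular, \eqref{E} is the regret from Section \ref{sec:uniq} for $\tilde Q=Q^*$. It controls the motion of the agents.

\begin{lemma}\label{lem:regret}
Let $Q$ be an equilibrium for any $\iota$. Then, for $Q$-almost every trip,
\[
\mathbf 1_{\{Z(R)>\lambda_i\}}+\int_{t_0}^{t_1}|1-\kappa|\,dt+|t_1-t_0-\lambda_i|\le C\sqrt{E}\le C.
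\]
\end{lemma}

\begin{proof}
By \eqref{trip}, the duration and $E$ are bounded. There are finitely many routes, so $Z(R)>\lambda_i$ implies $E\ge1/C$. Next, $\psi''(1)>0$ and $\psi$ grows like $\kappa^r$. Hence, $|1-\kappa|\le C(\sqrt\psi+\psi)$, and the Cauchy--Schwarz inequality bounds the second term. Finally, $t_1-t_0-\lambda_i=\int_{t_0}^{t_1}(1-\kappa)\,dt+Z(R)-\lambda_i$.
\end{proof}

\subsection{Rates of convergence}

\begin{theorem}\label{thm:turnpike}
Suppose that Assumption \ref{A} holds. There are $C,\delta>0$ with the following property. Set
\[
\rho(\ell)=\begin{cases}
e^{-\delta\ell}&\text{if all populations share an entrance, or all share an exit,}\\
1/\ell&\text{otherwise.}
\end{cases}
\]
Let $Q$ be an equilibrium for entry currents that equal $\iota^*$ on $[a,b]$ and are arbitrary elsewhere, subject to $\sum_i\iota_i\le M$. Let $\ell\ge1$, $b-a\ge 2\ell$, and $I=[a+\ell,b-\ell]$. Then
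\begin{equation}\label{rate}
\int_I\int_\Gamma(\xi-\xi^*)(w-w^*)+\int_{\{t_0\in I\}}\Big(E+|t_1-t_0-\lambda_i|^2\Big)\,dQ\le C\rho(\ell)
\end{equation}
and
\begin{equation}\label{rateU}
\max_i\,\sup_{t\in I}|U_i(t)-\lambda_i|\le C\rho(\ell)^{1/4}.
\end{equation}
The constants do not depend on $a$ or $b$, so $b=+\infty$ is allowed.
\end{theorem}

\begin{proof}
We may assume that $b$ is finite. We take $\tilde Q=Q^*$ and set
\[
X(\gamma)=\int_{t_0}^{t_1}|\xi-\xi^*|\,\dot y^r\,dt.
\]
For $\rho(\ell)=1/\ell$, \eqref{rate} follows from Theorem \ref{thm:comp} and Lemma \ref{lem:regret}.

Now, we prove the exponential rate. Give each edge $e_k$ the length $z_k$. Let $d(x)$ be the distance from the common entrance or, in the other case, minus the distance to the common exit. Let $\alpha_i$ be the value of $d$ at the entrance of population $i$. If $Z(R)=\lambda_i$, then $R$ is a shortest path, and $\frac{d}{dt}d(\gamma(t))=\kappa$. Consider the lag
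\[
\sigma(t)=\big(t-d(\gamma(t))\big)-(t_0-\alpha_i),\qquad t_0\le t\le t_1.
\]
On shortest routes, $\sigma(t)=\int_{t_0}^t(1-\kappa)$. On other routes, $\sigma$ is bounded by \eqref{trip}. Thus, $\sigma=0$ for the trips of $Q^*$. By Lemma \ref{lem:regret}, $|\sigma|\le C\sqrt E\le C$ for $Q$-almost every trip.

For $0<\delta\le1$, let $\omega(t)=\exp(-\delta\operatorname{dist}(t,I))$, and take $\eta_i(t)=\omega(t-\alpha_i)$ in \eqref{weight}. Bounded translates of $\omega$ are comparable to $\omega$, uniformly in $\delta$. Moreover,
\[
\big|\eta(\gamma)-\omega\big(t-d(\gamma(t))\big)\big|\le C\delta|\sigma(t)|\,\eta(\gamma).
\]
We replace $\eta(\gamma)$ by $\omega(t-d(\gamma(t)))$ inside the time integral in \eqref{weight}. This produces no error for $Q^*$. Since $\iota=\iota^*$ on $[a,b]$, we obtain
\begin{equation}\label{expo}
\int\eta E\,dQ+\frac1r\iint\omega(t-d(x))\,G
\le C\delta\int\eta\sqrt E\,X\,dQ+\frac C\delta e^{-\delta\ell}.
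\end{equation}
By the Cauchy--Schwarz inequality and \eqref{trip},
\[
X^2\le C\int_{t_0}^{t_1}\frac{(\xi-\xi^*)^2}{\xi+\xi^*}\,\dot y^r\,dt
\]
for $Q$-almost every trip. Along these trips, $\eta(\gamma)\le C\omega(t)$. Hence, by \eqref{el2},
\[
\int\eta X^2\,dQ\le C\iint\omega\,\frac{(\xi-\xi^*)^2}{\xi+\xi^*}\,w\le C\iint\omega G.
\]
Consequently, the first term on the right-hand side of \eqref{expo} is at most
\[
C\delta\Big(\int\eta E\,dQ+\iint\omega G\Big).
\]
These integrals are finite, and $C$ does not depend on $\delta$. For a fixed small $\delta$, we absorb them into the left-hand side. Together with Lemma \ref{lem:regret}, this proves \eqref{rate}.

It remains to prove \eqref{rateU}. Because $U_i$ is bounded, we may assume that $\ell$ is large. Let $S$ bound both $|U_i-\lambda_i|$ and the durations of the trips of $Q+Q^*$. Fix $t\in I$, and let $I'=[t-S,t+S]$. For $Q^*$-almost every trip, $U_i(t_0)\le J\le\lambda_i+X$. For $Q$-almost every trip, $\lambda_i\le J^*\le U_i(t_0)+X$. Therefore,
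\[
\iota_i^*\int_{I'}|U_i-\lambda_i|
\le\int_{\{t_0\in I'\}}X\,d(Q+Q^*)
\le\int_{t-S}^{t+2S}\!\!\int_\Gamma|\xi-\xi^*|(w+w^*)
\le C\rho(\ell)^{1/2}.
\]
The last step uses \eqref{el3}, the bound on $\Pi$, and \eqref{rate} with $\ell-2S$ in place of $\ell$.

Let $\mu=U_i(t)-\lambda_i$. If $\mu>0$, then \eqref{wait} gives $U_i(t+h)-\lambda_i\ge\mu-h$ for $h\geq 0$. If $\mu<0$, it gives $U_i(t-h)-\lambda_i\le\mu+h$. In both cases, $\int_{I'}|U_i-\lambda_i|\ge\mu^2/2$, and \eqref{rateU} follows.
\end{proof}

\end{document}
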